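\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\dm}{\,d\mathsf m}

\begin{document}

\title{Quantization of the collective period in diffusively coupled long negative cyclic feedback loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Harmonic balance predicts that diffusively coupled negative cyclic feedback oscillators keep the period of a single cell, but the prediction presupposes synchrony. We show what replaces it when the loop is long, meaning that no single species dominates the variance of its delay. Let $\tau$ be the sum of the lifetimes of the species. First, on every undirected network and at all coupling strengths, a periodic solution in which each cell peaks once per cycle has period $2\tau/n$ with $n$ odd, up to an explicit error. For $M$ equal degradation rates the relative error is $O(1/M)$. Second, for a fixed Hill function in the oscillatory range, each of these periods is attained, with the same accuracy, by an exponentially stable oscillation once the loop is long enough. The case $n=1$ occurs on every connected network at every coupling strength. The cases $n\ge3$ occur as rotating waves, on a ring of five cells at a suitable weak coupling, or on a ring of suitable size at any given coupling. The waves we construct are stable exactly when $n$ is coprime to their winding number. The loop length needed in the second result is not explicit.
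\end{abstract}

\section{Introduction}

The period of a biological rhythm is measured in a tissue, whereas the reactions that generate it take place in single cells. To interpret such a measurement, or to design a multicellular clock, one has to know how far coupling can move the collective period from the autonomous one.

The standard model for this question is a network of negative cyclic feedback (Goodwin) oscillators that exchange one species by diffusion. For a single loop the period can be estimated by harmonic balance \cite{Rapp,HH}. Wang, Hori, Hara and Doyle \cite{WHHD} extended this estimate to networks and concluded that the collective period is set by the degradation rates and does not depend on the coupling. Their calculation is restricted to synchronized solutions, on which the coupling vanishes. Synchronization is guaranteed when the coupling is strong \cite{SAS,HSSG}. For equal degradation rates, its rate has been computed to first order in a weak coupling \cite{Li}. Stability of synchrony has also been analyzed for delay equations coupled through their nonlinearity \cite{LL}. These results do not say which periods occur when the cells fail to synchronize.

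This paper answers that question for long loops. The phase equation of harmonic balance has one root for each odd multiple of $\pi$. Only the first is normally kept, and in an isolated monotone loop rapid oscillations are indeed unstable \cite{MPS}. We show that diffusion can stabilize them. The results go beyond \cite{WHHD} in four ways.
\begin{enumerate}
\item Every stationary regime of every undirected network nearly repeats itself after twice the mean loop delay. For long loops, an oscillation with one peak per cycle has this time divided by an odd integer as its approximate period. The errors are explicit and independent of the network (Theorem~\ref{th:q}).
\item For a fixed oscillatory Hill function, each odd integer is realized by a stable oscillation on a suitable ring, if the loop is long enough (Corollary~\ref{co}). Thus five identical cells can stably run at about three, five or seven times their own frequency.
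\item In the parameter range of Theorem~\ref{th:w}, the stability of these waves is decided by a coprimality condition.
\item For the same Hill functions and long loops, a synchronous oscillation is locally stable on every connected network, with no threshold on the coupling.
\end{enumerate}

Rotating waves on rings are classical \cite{Erm}, and those of unidirectional rings have been related to delayed oscillators \cite{Kli}. In the usual weak coupling theory, each cell stays near a stable cycle of its own. The fast waves found here instead hold each cell near a cycle that is unstable without coupling.

The first proof combines the inequality underlying Zames--Falb multipliers \cite{ZF} with the near symmetry of the delay distribution. It is a quantitative analogue of the period-two theorem for symmetric threshold networks \cite{GO}. The second builds square waves from transition layers, in the spirit of \cite{MPN}. It uses a supersolution of Fife--McLeod type \cite{FM}, and Nummelin's splitting \cite{Num} to reduce the Floquet problem to a scalar equation.

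\section{Model description and reduction}

\subsection{The model of a single loop}

After each concentration is rescaled, the loop of \cite{WHHD} reads
\begin{equation}\label{eq:cell}
\dot x_1=b_1\big(f(x_M)-x_1\big),\qquad \dot x_m=b_m(x_{m-1}-x_m),\quad 2\le m\le M,
\end{equation}
where $b_m>0$ are the degradation rates and $f$ is the repression function. Put
\[
\tau=\sum_m\frac1{b_m},\qquad \sigma^2=\sum_m\frac1{b_m^2},\qquad \beta=\max_m\frac1{b_m},\qquad \ell=\frac{\sigma^2}{\beta^2}.
\]
We call $\ell$ the \emph{effective length}, and call the loop \emph{long} when $\ell$ is large. For equal rates $\ell=M$. In general $\tau/\beta\ge\ell$ and $\tau/\sigma\ge\sqrt\ell$.

The harmonic balance frequencies $\mu_n$ solve $\sum_m\arctan(\mu_n/b_m)=n\pi$ with $n$ odd, and the estimate of \cite{WHHD} is $2\pi/\mu_1$. For fixed $n$ we have $\mu_n\tau\to n\pi$ as $\ell\to\infty$, so that $2\pi/\mu_n\sim2\tau/n$.

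The following assumption is used only in Section~\ref{se:w}. It is the limit, as $\ell\to\infty$, of the oscillation condition of \cite{WHHD}.

\begin{assumption}\label{as}
$f(x)=\rho/(1+x^p)$ with $\rho,p>0$, and $|f'(x_0)|>1$ at the fixed point $x_0$ of $f$.
\end{assumption}

\begin{lemma}\label{le:cyc}
Under Assumption~\ref{as}, $f\circ f$ has exactly three fixed points $0<x_-<x_0<x_+$, and $f(x_\pm)=x_\mp$. We have $f(f(x))<x$ on $(x_-,x_0)$ and $f(f(x))>x$ on $(x_0,x_+)$. Moreover,
\begin{equation}\label{eq:gamma}
f'(x_-)f'(x_+)=e^{-\gamma^2}\quad\text{for some }\gamma>0 .
\end{equation}
\end{lemma}

\begin{proof}
The assumption forces $p>1$, so the Schwarzian derivative $(1-p^2)/(2x^2)$ of $f$ is negative. The same holds for $h=f\circ f$, which means that $(h')^{-1/2}$ is strictly convex. Since $h(0)>0$, $h$ is bounded and $h'(x_0)>1$, there is a fixed point on each side of $x_0$. Between consecutive fixed points $h'$ takes the value $1$, and it can do so at most twice. Hence there are exactly three, and convexity gives $h'(x_\pm)<1$. The decreasing map $f$ reverses their order.
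\end{proof}

\subsection{The model of coupled loops}

Let $X_m$ be the vector of concentrations of species $m$ in finitely many cells. One species $k$, with $2\le k\le M$, diffuses:
\begin{equation}\label{eq:net}
\left\{\begin{aligned}
\dot X_1&=b_1\big(f(X_M)-X_1\big),\\
\dot X_m&=b_m(X_{m-1}-X_m),\qquad m\ne1,k,\\
\dot X_k&=b_k(X_{k-1}-X_k)-AX_k .
\end{aligned}\right.
\end{equation}
Here $f$ acts entrywise, and $A$ is the Laplacian matrix of coupling strengths $a_{ij}=a_{ji}\ge0$.

\subsection{Reduction to an integral equation}

Let $E_1,\dots,E_M$ be independent exponential random variables with rates $b_m$. Their sum $S$ has mean $\tau$ and variance $\sigma^2$. Solving the linear equations in \eqref{eq:net} one after another shows that bounded solutions on $\mathbb R$ correspond, through $X=X_M$, to bounded solutions of
\begin{equation}\label{eq:int}
X(t)=\E\big[e^{-AE_k}f(X(t-S))\big].
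\end{equation}
The same correspondence holds for the linearized equations, for solutions that grow at most polynomially as $t\to-\infty$.

\section{Collective period of an arbitrary network}

\subsection{Theoretical analysis of the admissible periods}

In this section each cell may have its own repression function $f_i$. We require only that $f_i:[0,\infty)\to[0,\infty)$ be $C^1$ with $-L\le f_i'\le0$, where $L\ge1$.

A \emph{stationary regime} is a compactly supported invariant probability measure of \eqref{eq:net}, and $\langle\cdot\rangle$ is the average with respect to it. For a periodic solution this is the time average. Quasiperiodic and chaotic regimes are also included. Let $v(t)=f(X(t))$ be the vector of production rates, and put
\[
d(s)=\big\langle|v(t+s)-v(t)|^2\big\rangle^{1/2}.
\]
The function $d$ is even and subadditive.

\begin{definition}
A nonconstant $T$-periodic solution is \emph{simple} if $d(s')\le2d(s)$ whenever $0\le s'\le s\le T/2$.
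\end{definition}

Thus a simple solution does not nearly repeat itself before $T$. The next lemma shows that one peak per cycle in each cell is enough, whatever the phases, amplitudes and waveforms.

\begin{lemma}\label{le:peak}
If each component of a continuous $T$-periodic function $v$ is nondecreasing on one arc of $\mathbb R/T\Z$ and nonincreasing on the complementary arc, then $d(s')\le\sqrt2\,d(s)$ for $0\le s'\le s\le T/2$.
\end{lemma}

\begin{proof}
It suffices to treat one component. Subtract a median, and let $v_\pm$ be the positive and negative parts, with corresponding functions $d_\pm$. The absolute increment of $v$ is the sum of those of $v_+$ and $v_-$, so $d_+^2+d_-^2\le d^2\le2(d_+^2+d_-^2)$.

Each $v_\pm$ is supported on an arc of length at most $T/2$. Its autocorrelation at a lag $s\le T/2$ can therefore be computed on the line. It equals $\iint|(I_y+s)\cap I_z|\,dy\,dz$, where the superlevel sets $I_y$ are nested intervals, and so it is nonincreasing in $s$. Hence $d_\pm$ are nondecreasing on $[0,T/2]$.
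\end{proof}

\begin{theorem}\label{th:q}
The following hold for every number of cells and every symmetric Laplacian $A$.
\begin{itemize}
\item[(a)] Every stationary regime satisfies $d(2\tau)\le2L\beta\langle|\dot v|^2\rangle^{1/2}$. If $\ell\ge2$, it also satisfies
\[
d(2\tau)^2\le\frac{12L^2}{\ell}\big\langle|v-\langle v\rangle|^2\big\rangle .
\]
\item[(b)] If $\ell\ge100L^2(1+\log L)$, then for every simple $T$-periodic solution there is an odd integer $n\ge1$ with
\begin{equation}\label{eq:quant}
|nT-2\tau|\le7L\beta .
\end{equation}
In particular, $T$ differs from $2\tau/n$ by a relative error of at most $3.5L/\ell$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step I: an exact harmonic balance inequality.} Let $F_i'=-f_i$. Since $F_i'$ is nondecreasing and $L$-Lipschitz,
\[
F_i(y)-F_i(x)+f_i(x)(y-x)\ge\frac{(f_i(y)-f_i(x))^2}{2L}.
\]
Take for $x$ and $y$ the $i$th entries of $X(t)$ and $X(t+s)$, sum over $i$ and average. The terms in $F_i$ cancel, leaving
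\[
\big\langle v(t)\cdot(X(t+s)-X(t))\big\rangle\ge d(s)^2/(2L).
\]
Expand in an orthonormal eigenbasis of $A$. By \eqref{eq:int}, for the eigenvalue $\upsilon\ge0$ the frequency response from $v$ to $X$ is
\[
re^{-\ii\varphi}=\frac{b_k}{\ii\omega+b_k+\upsilon}\prod_{m\ne k}\frac{b_m}{\ii\omega+b_m},
\]
where $r>0$ and $\varphi$ is continuous and odd in $\omega$. Write $\int\cdot\dm$ for integration against the spectral measures of the components of $v-\langle v\rangle$, summed over the components. Then $d(s)^2=4\int\sin^2(\omega s/2)\dm$, and the inequality becomes
\begin{equation}\label{eq:hb}
\frac2L\int\sin^2\frac{\omega s}2\dm\le\int r\big[\cos(\omega s-\varphi)-\cos\varphi\big]\dm\qquad(s\in\mathbb R).
\end{equation}
At $s=2\tau$ the bracket is $2\sin(\omega\tau)\sin(\varphi-\omega\tau)$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
d(2\tau)^2\le4L^2\int r^2(\varphi-\omega\tau)^2\dm .
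\end{equation}

\emph{Step II: proof of (a).} Put $Q=\frac12\sum_m\log(1+\omega^2/b_m^2)$. Species $k$ contributes at most $\beta|\omega|$ to $|\varphi-\omega\tau|$. For the other species use $0\le z-\arctan z\le\frac z2\log(1+z^2)$, $z\ge0$. We obtain
\begin{equation}\label{eq:phase}
r\le e^{-Q},\qquad|\varphi-\omega\tau|\le\beta|\omega|(1+Q).
\end{equation}
Since $(1+Q)e^{-Q}\le1$, the first claim follows from \eqref{eq:cs}.

Next, the inequality $1+tz\ge(1+z)^t$ for $0\le t\le1$ gives
\begin{equation}\label{eq:Q}
e^{2Q}\ge(1+\omega^2\sigma^2/\ell)^{\ell}.
\end{equation}
For $\ell\ge2$ this implies $e^Q\ge1+\omega^2\sigma^2/2$. Also $(1+Q)^2e^{-Q}\le3/2$. Hence
\begin{equation}\label{eq:avg}
d(2\tau)^2\le\frac{12L^2}\ell\int\frac{\omega^2\sigma^2}{1+\omega^2\sigma^2}\dm=\frac{6L^2}\ell\int_0^\infty d(\sigma t)^2e^{-t}dt ,
\end{equation}
which contains the second claim.

\emph{Step III: proof of \eqref{eq:quant}.} Let $n\ge0$ be an integer nearest to $2\tau/T$, and put $s=|nT-2\tau|\le T/2$. Suppose $s>0$. Simplicity and subadditivity give $d(t)\le(2+t/s)d(s)$ for all $t\ge0$. In particular $d(2\tau)=d(s)>0$. By \eqref{eq:avg} and Minkowski's inequality,
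\[
\sqrt\ell\le\sqrt6\,L\,(2+\sqrt2\,\sigma/s).
\]
As $\sqrt\ell\ge10L$, this yields $s\le7L\sigma/\sqrt\ell=7L\beta$.

\emph{Step IV: $n$ is odd.} Averaging \eqref{eq:hb} over one period gives $L^{-1}\int\dm\le-\int r\cos\varphi\dm$. So for some eigenvalue and some positive $\omega\in(2\pi/T)\Z$ we have $-r\cos\varphi\ge1/L$. There $Q\le\log L$, and \eqref{eq:Q} gives $\omega^2\sigma^2\le\ell(L^{2/\ell}-1)\le4\log L$. By \eqref{eq:phase} and Step III,
\[
|\varphi-\omega nT/2|\le\beta\omega(1+\log L+3.5L)\le9L\sqrt{(\log L)/\ell}<\pi/2 .
\]
If $n$ were even, then $\omega nT/2\in2\pi\Z$ and $\cos\varphi>0$, a contradiction.
\end{proof}

\subsection{Biological insight}

For a long loop, the degradation rates fix a discrete list of admissible periods, $2\tau,\,2\tau/3,\,2\tau/5,\dots$. Coupling, topology and cell-to-cell differences in the repression function cannot move a simple oscillation off this list by more than the error in \eqref{eq:quant}. For oscillations that are not simple, only part (a) applies.

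\section{Stable oscillations at the admissible periods}\label{se:w}

\subsection{Existence and stability condition}

From now on the cells are identical. The network is the product of a ring of $N\ge1$ layers, with coupling strength $a>0$, and a connected weighted graph $\Gamma$ with Laplacian $A_\Gamma$:
\[
(AX)_j=a(2X_j-X_{j+1}-X_{j-1})+A_\Gamma X_j,\qquad j\in\Z/N\Z .
\]
For $N=1$ this is an arbitrary connected network. If $\Gamma$ is one node, it is a ring. A \emph{rotating wave} with period $T$ and winding number $w\in\Z$ is a solution in which every cell of layer $j$ has end product $x(t+jwT/N)$, where $x$ is $T$-periodic. Synchronous solutions have $w=0$.

\begin{theorem}\label{th:w}
Fix $f$ satisfying Assumption~\ref{as}, with $\gamma$ as in \eqref{eq:gamma} and $L=\max|f'|$. Fix $\bar\alpha>0$ and $\eta\in(0,1)$. There is $\varepsilon_0>0$, depending only on $f,\bar\alpha,\eta$, with the following property. Let $n\ge1$ be odd, let $w\in\Z$, and put
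\[
\alpha=\frac a{b_k},\qquad H_0=\frac\tau{n\sigma},\qquad\delta_0=\frac{2|w|H_0}N .
\]
Suppose that $\alpha\le\bar\alpha$, $\min(\ell,H_0)\ge1/\varepsilon_0$, and
\begin{align}
\alpha(\cosh\gamma\delta_0-1)&\le\varepsilon_0,\label{eq:C1}\\
\alpha e^{-\gamma\delta_0}&\ge(nN)^2e^{-(1-\eta)\gamma H_0}.\label{eq:C2}
\end{align}
Then \eqref{eq:net} has a simple rotating wave with winding number $w$ whose period satisfies $|nT-2\tau|\le7L\beta$. It is orbitally exponentially stable if $\gcd(n,w)=1$. Otherwise it has a Floquet multiplier of modulus greater than one.
\end{theorem}

\begin{corollary}\label{co}
Fix $f$ satisfying Assumption~\ref{as}. In each of the following cases, for all sufficiently large $\ell$, the network has an orbitally exponentially stable simple oscillation satisfying \eqref{eq:quant} with the stated $n$.
\begin{itemize}
\item[(a)] $n=1$, on any connected network with any coupling strengths. The oscillation is synchronous, and the required $\ell$ depends only on $f$.
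\item[(b)] Any fixed odd $n$, on a ring of any fixed size $N\ge5$, with $a/b_k=e^{-\gamma H_0/2}$.
\item[(c)] Any fixed odd $n$ and any fixed ratio $a/b_k>0$, on rings with $C_0H_0\le N\le e^{\gamma H_0/8}$. Here $C_0$ depends only on $f$ and $a/b_k$.
\end{itemize}
Consequently the nonzero limits of $T/(2\tau)$, over all sequences of networks with $\ell\to\infty$ and their stable simple oscillations, are exactly $1,\frac13,\frac15,\dots$.
\end{corollary}

\begin{proof}
Note that $H_0\ge\sqrt\ell/n$. For (a) take $N=1$ and $w=0$. Then $a$ has no effect on the network, and we may set $\alpha=1$. For (b) take $w=1$ and $\eta=1/20$, and use $\delta_0\le2H_0/5$. For (c) take $w=1$ and $\eta=1/2$. Theorem~\ref{th:q}(b) excludes other limits.
\end{proof}

To prove Theorem~\ref{th:w}, take any sequence of data satisfying its hypotheses with $\varepsilon_0\to0$. It suffices to establish the conclusion eventually along a subsequence. Limits and the symbols $o$ and $O$ refer to this sequence, and $C$ denotes positive constants independent of its index. Unmarked norms are those of $L^\infty(\mathbb R)$ and its operators. We choose the unit of time so that $\sigma=1$. Then $\beta\to0$.

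\subsection{The delay kernel and the switching fronts}

Let $J$ be the position at time $E_k$ of a random walk on $\Z$ that starts at $0$ and jumps to each neighbor at rate $a$. Write $T=2H$ and $\delta=2wH/N$. By \eqref{eq:int}, a rotating wave is a $2H$-periodic solution of
\begin{equation}\label{eq:wave}
x(t)=\E f\big(x(t-S+\delta J)\big).
\end{equation}
We look for $H$ in the interval $|nH-\tau|\le1$. By \eqref{eq:C2}, eventually $|w|\le N/2$. Hence $|\delta|\le H$, $H=H_0+O(1)$ and $|\delta|=\delta_0H/H_0=\delta_0+O(1)$. Condition \eqref{eq:C1} then gives $\alpha(\cosh\gamma\delta-1)\to0$.

For a parameter $c$, let $\kappa=\kappa_c$ be the density of $S-\delta J-\tau-c$. When $c=nH-\tau$, equation \eqref{eq:wave} becomes
\begin{equation}\label{eq:wave2}
x=\kappa_c*f\big(x(\cdot-nH)\big).
\end{equation}
For the moment $H$ and $c$ are independent, with $c\to0$. Since $H$ may be chosen arbitrarily along the sequence, all estimates are uniform in $H$. Write $\kappa=\sum_{z\in\Z}\kappa^{(z)}$, where $\kappa^{(z)}$ is the contribution of the event $J=z$. Let $G$ be the standard Gaussian density.

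\begin{lemma}\label{le:ker}
\begin{itemize}
\item[(i)] $\kappa\to G$ uniformly, and $\int|\kappa-G|e^{\gamma'|t|}dt\to0$ for each $\gamma'<\gamma$. If $\alpha\to0$, then also $\kappa^{(0)}\to G$ uniformly.
\item[(ii)] $\|\kappa'\|_1+\|\kappa''\|_1\le C$.
\item[(iii)] For $t$ in any fixed bounded interval, $\kappa^{(0)}(t)\ge1/C$ and $\kappa^{(1)}(t-\delta)\ge\alpha/C$. This remains true after restriction to the event $1\le b_kE_k\le2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $S-\delta J-\tau=Z'+Z''$ with the independent terms $Z'=\sum_{m\ne k}(E_m-1/b_m)$ and $Z''=E_k-1/b_k-\delta J$. Since $\beta\to0$, the moment generating and characteristic functions of $Z'$ converge to those of $G$. As in \eqref{eq:Q}, the characteristic function is bounded by $(1+\omega^2/\ell)^{-(\ell-1)/2}\le(1+\omega^2/3)^{-1}$. So the density of $Z'$ converges to $G$ uniformly. Furthermore,
\[
\E e^{\pm\gamma Z''}=\frac{e^{\mp\gamma/b_k}}{1\mp\gamma/b_k-2\alpha(\cosh\gamma\delta-1)}\to1 .
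\]
Thus $Z''\to0$ in probability and $\int\kappa e^{\gamma|t|}dt\le C$. Together with $\Pr(J\ne0)\le2\alpha$, this gives (i).

For (ii), split $Z'$ into two independent sums, each of variance at least $1/3$. Their densities are log-concave, hence unimodal and bounded by $\sqrt3$. Each therefore has total variation at most $2\sqrt3$.

For (iii), the events $J=0$ and $J=1$, intersected with $1\le b_kE_k\le2$, have probabilities at least $1/C$ and $\alpha/C$. They are independent of $Z'$.
\end{proof}

The limiting problem has a stationary pair of fronts. Such pairs are studied in \cite{KRU} for spatially coupled codes, with the same potential as below. We give a direct variational proof.

\begin{lemma}\label{le:front}
There are smooth functions $U,V$ with $U'>0>V'$, $U(\pm\infty)=x_\pm$, $V(\pm\infty)=x_\mp$ and
\[
U=G*f(V),\qquad V=G*f(U).
\]
Their derivatives are bounded and tend to zero at $\pm\infty$.
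\end{lemma}

\begin{proof}
On $[x_-,x_+]^2$ put $F(y,z)=yz-\Theta(y)-\Theta(z)$, where $\Theta'=f^{-1}$ and $F(x_-,x_+)=0$. For fixed $z$, the function $F$ is strictly convex in $y$, with its minimum at $y=f(z)$. The derivative of $F(f(z),z)$ is $f(z)-f^{-1}(z)$, which has the sign of $z-f(f(z))$. By Lemma~\ref{le:cyc} and the symmetry of $F$, we get $F\ge0$, with zeros only at $(x_\pm,x_\mp)$.

Consider pairs of monotone functions with $y(\pm\infty)=x_\mp$ and $z(\pm\infty)=x_\pm$, and the energy
\[
\int F(y,z)\,dt+\frac12\iint G(t-s)\big(y(s)-y(t)\big)\big(z(t)-z(s)\big)\,ds\,dt .
\]
Both integrands are nonnegative, and step functions have finite energy. Translate a minimizing sequence so that $z$ crosses $x_0$ at $t=0$. Helly's theorem and Fatou's lemma give a monotone limit whose energy is at most the infimum. Its limits at $\pm\infty$ are zeros of $F$, and the normalization forces them to be the prescribed ones. So the limit is a minimizer.

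By Fubini's theorem the second term equals both $\int y\,(G*z-z)$ and $\int z\,(G*y-y)$. With the first form, the full integrand is uniquely minimized in $y$, at each point, by the admissible function $f(G*z)$. Hence $y=f(G*z)$ almost everywhere, and likewise $z=f(G*y)$. Take $U=G*z$ and $V=G*y$.
\end{proof}

Define a continuous $2H$-periodic function $\bar x$ as follows. On $[-H/2,H/2]$, let $\bar x$ be the affine image of $U$ that runs from $x_-$ to $x_+$, and let $\bar x(\cdot+H)$ be the affine image of $V$ that runs from $x_+$ to $x_-$. Both affine maps tend to the identity. The function $\bar x$ has one peak per cycle, with fronts at $H\Z$ and plateaus between them. As $n$ is odd, Lemmas~\ref{le:ker} and \ref{le:front} show that $\bar x$ satisfies \eqref{eq:wave2} up to an error $o(1)$.

\subsection{Splitting of the linearized loop}

Let $x$ be any $2H$-periodic function with $\|x-\bar x\|\to0$. Then $q=-f'(x)$ lies between two positive constants. Let $K$ be the operator with kernel
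\[
K(t,s)=\kappa(t-nH-s)\,q(s),
\]
and define $K^{(z)}$ in the same way from $\kappa^{(z)}$. Differentiating the equations of Lemma~\ref{le:front} gives
\begin{equation}\label{eq:approx}
K\bar x'=-\bar x'+o(1),\qquad K|\bar x'|=|\bar x'|+o(1).
\end{equation}
Fix $c_0>0$ with $\kappa^{(0)}\ge2c_0$ on $[-2,2]$, and put
\[
g=c_0\mathbf 1_{[nH-1,nH+1]},\qquad B(y)=\int_{-1}^1qy,\qquad\Pi y=\sum_{m\in\Z}B\big(y(\cdot+2mH)\big)\,g(\cdot-2mH).
\]
Let $R=K-\Pi$. It is the sum of $R^{(0)}=K^{(0)}-\Pi$ and $R^{(z)}=K^{(z)}$, $z\ne0$. As kernels, $K^{(z)}/2\le R^{(z)}\le K^{(z)}$. Set
\[
\gamma_1=(1-\eta/4)\gamma,\qquad\gamma_2=(1+\eta/4)\gamma,\qquad\varepsilon=e^{-\gamma_1H}.
\]

\begin{lemma}\label{le:R}
There is $\theta<1$ such that $\|R^j\|\le C\theta^j$ and
\begin{equation}\label{eq:loc}
(R^{j-1}g)(t+jnH)\le C\theta^je^{-|\psi(t)|}\qquad(j\ge1,\ t\in\mathbb R),
\end{equation}
where $\psi$ is odd, $1/C\le\psi'\le\gamma$, and $\psi(lH)=\gamma_1lH$ for $l\in\Z$.
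\end{lemma}

\begin{proof}
Put $h=|\bar x'|$ and $h_1=h+Rh+R^2h$. By \eqref{eq:approx}, $0\le h_1\le3h+o(1)$ and
\[
Rh_1=h_1-(I+R+R^2)\Pi h+o(1).
\]
We have $B(h)\ge1/C$ and $R\ge K/2$. So for each fixed $r$, the function $(R+R^2)\Pi h$ is bounded below by a positive constant within distance $r$ of $H\Z$.

Far from $H\Z$, the product $q(t)q(t-nH)$ is close to $e^{-\gamma^2}$. We can therefore fix $r$ so large that $Rq^{-1/2}\le e^{-\gamma^2/4}q^{-1/2}$ at distance at least $r$ from $H\Z$. For a sufficiently small fixed $c_1>0$, the function $W=h_1+c_1q^{-1/2}$ then satisfies
\[
1/C\le W\le C,\qquad RW\le\theta_1W
\]
with a fixed $\theta_1<1$. This proves the bound on $R^j$.

Fix $\gamma'\in(\gamma_1,\gamma)$ and a small $c_2>0$. Choose an odd $C^1$ function $\Psi$ whose derivative is $1$-periodic, takes values in $[c_2,\gamma']$, has mean $\gamma_1$, and equals $c_2$ on $\Z$. Put $\psi(t)=H\Psi(t/H)$, and let $R_\pm$ have the kernels
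\[
e^{\pm(\psi(t-nH)-\psi(s))}R(t,s).
\]
We estimate $R_\pm W/W$ along an arbitrary sequence of points, using Lemma~\ref{le:ker}(i). If their distance from $H\Z$ stays bounded, the ratio is at most $\theta_1+Cc_2+o(1)$, with $C$ independent of $c_2$ and of that distance. If the distance tends to infinity, then $h_1\to0$ near these points, and the ratio is at most $e^{(\gamma'^2-\gamma^2)/2}+o(1)$. For small $c_2$ it follows that $R_\pm W\le\theta W$ with $\theta<1$.

Since $\psi(t+H)-\psi(t)$ is constant, the kernel of $R_\pm^{j-1}$ is $e^{\pm(\psi(t-jnH)-\psi(s-nH))}R^{j-1}(t,s)$. Applying it to $g$ gives \eqref{eq:loc}.
\end{proof}

For $j\ge1$, $l\equiv j\pmod2$ and $z\in\Z$, define the nonnegative weights
\[
P_{j,l,z}=\sum_{z_1+\dots+z_{j-1}=z}B\Big(\big(R^{(z_1)}\cdots R^{(z_{j-1})}g\big)(\cdot+(jn+l)H)\Big),\qquad P_{j,l}=\sum_zP_{j,l,z}.
\]
They describe a perturbation that passes $j$ times through the loop, slips by $l$ fronts, and moves $z$ layers along the ring.

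\begin{lemma}\label{le:P}
We have
\[
P_{j,l}\le C\theta^j\varepsilon^{|l|},\qquad P_{2,0,0}\ge1/C,\qquad\sum_jP_{j,1}\ge e^{-\gamma_2H}/C .
\]
There is an even $j_*\le CH$ with $P_*:=P_{j_*,0,1}\ge\alpha e^{-\gamma_2|\delta|}/C$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:loc}, and the second from Lemma~\ref{le:ker}(iii). For the others, work in the frame that moves by $nH$ at each application of $R$, so that $g$ is centered at $0$.

Fix a small $\eta'>0$. For large $r$, the principal eigenfunction $y_0\ge0$ of convolution with $G$ on $[-r,r]$, extended by zero, satisfies $G*y_0\ge(1-\eta')y_0$. Indeed, the Rayleigh quotient of a constant tends to $1$ as $r\to\infty$. For $y=e^{-\gamma t}y_0$, completing the square and using Lemma~\ref{le:ker}(i) gives
\[
\kappa*y\ge(1-\eta')^2e^{-\gamma^2/2}\,y(\cdot-\gamma).
\]
Beyond a fixed distance from the fronts, $R$ acts as $K$. There the values of $q$ met in successive steps are alternately at least $(1-\eta')|f'(x_+)|$ and $(1-\eta')|f'(x_-)|$. By \eqref{eq:gamma}, two steps therefore advance a translate of $y$ by $2\gamma$ and multiply it by at least $(1-\eta')^6e^{-2\gamma^2}$. The reflected function moves in the opposite direction.

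For small $\eta'$, transport over a distance $s\le H$ between two neighboring fronts thus retains a factor of at least $e^{-\gamma_2s}/C$ and takes at most $CH$ steps. Here we have added a bounded number of steps at each end. They cost a constant factor by Lemma~\ref{le:ker}(iii), and they allow either parity of the number of steps. Transport from $0$ to $H$ gives the third bound.

For the last bound, first apply $R^{(1)}$. This leaves at least $\alpha/C$ on a unit interval around $-\delta$. Then return to $0$ using only $R^{(0)}$. If $\delta$ is bounded, boundedly many steps suffice. If $|\delta|\to\infty$, then $\alpha\to0$ by \eqref{eq:C1}, so $\kappa^{(0)}\to G$ and the transport estimate applies to $R^{(0)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:w}}

\emph{Step I: existence.} Fix $H$, and form $K,R,B$ with $x=\bar x$ and $c=0$. We solve \eqref{eq:wave2} for $x=\bar x+e$ and $c$, where $e$ is $2H$-periodic and $B(e)=0$. Then $\Pi e=0$. By \eqref{eq:approx}, the linearization at $(e,c)=(0,0)$ is
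\[
(e,c)\longmapsto(I+R)e-c\big(\bar x'+o(1)\big).
\]
By Lemma~\ref{le:R}, this map has a uniformly bounded inverse provided that
\[
B\big((I+R)^{-1}\bar x'\big)=\sum_{j\ge0}B\big((-R)^j\bar x'\big)
\]
stays away from zero. The term $j=0$ is at least $1/C$. For fixed $j$ and $|t|\le1$, all but $o(1)$ of the mass of $R^j(t,\cdot)$ lies within $H/2$ of $-jnH$, where $\bar x'$ has sign $(-1)^j$. So each term is at least $-o(1)$. The terms are bounded by $C\theta^j$, and the sum is therefore at least $1/C$.

The derivative of the equation is uniformly Lipschitz by Lemma~\ref{le:ker}(ii), and the residual is $o(1)$. The contraction principle gives a solution $(e,c)=o(1)$, unique in a ball of fixed radius. The profiles $x$ are uniformly Lipschitz, so uniqueness and the Arzel\`a--Ascoli theorem show that $c=c(H)$ is continuous.

The function $nH-\tau-c(H)$ changes sign on the interval $|nH-\tau|\le1$. At a zero we obtain a solution $x$ of \eqref{eq:wave}. From now on $K,R,B$ and the weights refer to this solution. By Lemma~\ref{le:ker}(ii) and \eqref{eq:approx}, also $\|x'-\bar x'\|\to0$.

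\emph{Step II: simplicity and period.} Put $g_\omega=\sum_me^{2\ii\omega mH}g(\cdot-2mH)$. Differentiating \eqref{eq:wave} gives $x'=-Kx'$, that is,
\begin{equation}\label{eq:u}
x'=-B(x')(I+R)^{-1}g_0 .
\end{equation}
By \eqref{eq:loc}, $x'$ is bounded in $L^1$ over a period. Let $\bar v=f(\bar x)$ and $\tilde v=f(x)-\bar v$. With $L^1$ and $L^2$ norms taken over a period, and for $0\le s\le H$,
\[
\|\tilde v(\cdot+s)-\tilde v\|_2^2\le s\|\tilde v'\|_1\min\big(2\|\tilde v\|,s\|\tilde v'\|\big)=o(1)\min(s,s^2).
\]
On the other hand, integration over $[-3s/4,-s/4]$ gives $\|\bar v(\cdot+s)-\bar v\|_2^2\ge\min(s,s^2)/C$. Lemma~\ref{le:peak} applies to $\bar v$ with constant $\sqrt2<2$, so the wave is simple. Theorem~\ref{th:q}(b) gives \eqref{eq:quant} for some odd integer. This integer is $n$, because $nT-2\tau=2c\to0$ and $T\to\infty$.

\emph{Step III: a scalar characteristic equation.} Three commuting operators act on the complex solutions $y$ of the variational equation: the time shift $\mathcal M$ by $T$, the shift $(\mathcal Ty)_j(t)=y_{j+1}(t-\delta)$, and $A_\Gamma$. They satisfy $\mathcal T^N=\mathcal M^{-w}$. Each Floquet multiplier $e^{\lambda T}$ therefore has a joint eigenvector. Its end product component is an eigenvector of $A_\Gamma$, with eigenvalue $b_k\nu\ge0$, multiplied by
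\begin{equation}\label{eq:floq}
e^{\lambda t+\ii\vartheta j}\,\Phi(t+j\delta),\qquad\vartheta\in\frac{2\pi}N\Z,
\end{equation}
where $\Phi\ne0$ is $T$-periodic.

Write $\lambda=\ii\omega+\Lambda/\tau$ with $\omega$ real and $\Lambda$ complex. Put $\chi=\vartheta-\omega\delta$ and $Y=e^{\ii\omega t}\Phi$. The linearization of \eqref{eq:int} becomes
\begin{equation}\label{eq:eig}
Y=-K_{\Lambda,\nu,\chi}Y,\qquad Y(t+2H)=e^{2\ii\omega H}Y(t),
\end{equation}
where
\[
(K_{\Lambda,\nu,\chi}Y)(t)=\E\big[e^{-\Lambda S/\tau-\nu b_kE_k+\ii\chi J}(qY)(t-S+\delta J)\big].
\]
The kernel of $K_{0,0,\chi}-\Pi=\sum_ze^{\ii\chi z}R^{(z)}$ is dominated by that of $R$. The variables $S/\tau$ and $b_kE_k$ have uniformly bounded exponential moments of order $1/2$. Hence
\[
D(\omega,\chi;\Lambda,\nu)=-B\big((I+K_{\Lambda,\nu,\chi}-\Pi)^{-1}g_\omega\big)
\]
is analytic and bounded for $(\Lambda,\nu)$ in a fixed complex neighborhood of zero, uniformly in real $\omega,\chi$. For $Y$ as in \eqref{eq:eig} we have $\Pi Y=B(Y)g_\omega$. So in this neighborhood \eqref{eq:eig} has a nonzero solution if and only if $D=1$, and the solution is then unique up to a factor.

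The Neumann series gives
\begin{equation}\label{eq:D}
D(\omega,\chi;0,0)=\sum_{j,l,z}(-1)^le^{-\ii\omega(jn+l)H+\ii\chi z}P_{j,l,z}.
\end{equation}
By \eqref{eq:u}, $D(0,0;0,0)=1$. Lemma~\ref{le:P} then yields
\begin{equation}\label{eq:mass}
\sum_jP_{j,0}=1+O(\varepsilon),\qquad\sum_{j,l}P_{j,l}=1+O(\varepsilon).
\end{equation}

At $(\Lambda,\nu,\chi)=0$, both $\partial_\Lambda K$ and $\partial_\nu K$ equal $-K+o(1)$. For the first this follows from $\E|S/\tau-1|\to0$. For the second, $b_kE_k$ is a standard exponential variable independent of $Z'$, and $Z''\to0$, so the density weighted by $b_kE_k$ still tends to $G$ in $L^1$.

Suppose now that $\omega nH\in\pi\Z$. Then the terms of \eqref{eq:D} with $l=0$ have no phase at $\chi=0$. Inserting $K=R+\Pi$, we find
\[
B\big((I+R)^{-1}K(I+R)^{-1}g_\omega\big)=\sum_j(j-1)P_{j,0}+D(\omega,0;0,0)^2+o(1)=\bar m+o(1),
\]
where $\bar m=\sum_jjP_{j,0}\in[1,C]$. Consequently, for such $\omega$ and for $(\Lambda,\nu)\to0$,
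\begin{equation}\label{eq:exp}
D(\omega,0;\Lambda,\nu)=D(\omega,0;0,0)-\bar m(\Lambda+\nu)+o(|\Lambda|+|\nu|).
\end{equation}

\emph{Step IV: the multipliers when $\gcd(n,w)=1$.} Consider a solution \eqref{eq:floq} with $\operatorname{Re}\lambda\ge0$. Take $\omega=\operatorname{Im}\lambda$, so that $\Lambda\ge0$. On the event where $J=0$, $1\le b_kE_k\le2$ and $|S-nH|\le2$, the weight in $K_{\Lambda,\nu,\chi}$ has modulus at most $e^{-\Lambda/2-\nu}$. Elsewhere its modulus is at most one. By Lemma~\ref{le:ker}(iii), the kernels satisfy
\[
|K_{\Lambda,\nu,\chi}|\le R+(1-\Delta)\Pi,\qquad\Delta=\min(1,\Lambda+\nu)/C .
\]
Thus $|Y|\le(1-\Delta)B(|Y|)(I-R)^{-1}g_0$, and in particular $B(|Y|)>0$. Applying $B$ and using \eqref{eq:mass} gives $1\le(1-\Delta)(1+O(\varepsilon))$. Hence $\Lambda+\nu=O(\varepsilon)$.

The characteristic equation now applies and gives $D(\omega,\chi;0,0)=1+O(\varepsilon)$. Taking real parts in \eqref{eq:D},
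\[
\sum_{j,z}P_{j,0,z}\big(1-\cos(j\omega nH-\chi z)\big)=O(\varepsilon).
\]
All terms are nonnegative. The term $(j,z)=(2,0)$ gives
\[
\omega nH=\pi m+O(\sqrt\varepsilon)\quad\text{for some }m\in\Z .
\]
Since $j_*$ is even, the term $(j_*,1)$ then gives $\chi=O(H\sqrt{\varepsilon/P_*})$ modulo $2\pi$. By Lemma~\ref{le:P}, \eqref{eq:C2} and $|\delta|\le H$,
\[
\varepsilon/P_*\le C(nN)^{-2}e^{-\eta\gamma H/2}.
\]
Both errors are therefore $o(1/(nN))$. As $\chi=\vartheta-2\omega Hw/N$, we get
\[
\vartheta-\frac{2\pi mw}{nN}=o\Big(\frac1{nN}\Big)\pmod{2\pi}.
\]
The left side is a multiple of $2\pi/(nN)$, so it vanishes modulo $2\pi$. Hence $n$ divides $mw$, and by coprimality $n$ divides $m$.

It follows that $\omega_0=\pi m/(nH)$ is a multiple of $2\pi/T$. Replacing $(\lambda,\vartheta,\Phi)$ by $(\lambda-\ii\omega_0,\,\vartheta-\omega_0\delta,\,e^{\ii\omega_0t}\Phi)$ leaves \eqref{eq:floq} unchanged. So we may assume $\vartheta=\omega=\chi=0$, with $\Lambda=O(\sqrt\varepsilon)$ complex and $\operatorname{Re}\Lambda\ge0$. By \eqref{eq:exp}, $|\Lambda+\nu|=o(|\Lambda|+\nu)$. But $|\Lambda+\nu|\ge(|\Lambda|+\nu)/\sqrt2$, so $\Lambda=\nu=0$. Since $\Gamma$ is connected, the eigenvector is a multiple of the time derivative $u$ of the wave.

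\emph{Step V: the multiplier $1$ is algebraically simple when $\gcd(n,w)=1$.} By Step IV, on its generalized eigenspace $A_\Gamma$ vanishes and $\mathcal T$ is unipotent. There $N\log\mathcal T=-w\log\mathcal M$, so the kernel of $\log\mathcal M$ is spanned by $u$.

If the generalized eigenspace were larger, it would contain a solution $y$ with $\mathcal My=y+Tu$ and $\mathcal Ty=y-\delta u$. Its end product component would be $tx'(t+j\delta)+\Phi_1(t+j\delta)$, with $\Phi_1$ of period $T$. The linearized equation then reads
\[
(I+K)\Phi_1=-\tau(\partial_\Lambda K)x'.
\]
Apply $B\circ(I+R)^{-1}$. The left side gives $B(\Phi_1)\big(1-D(0,0;0,0)\big)=0$. By \eqref{eq:u}, the right side gives $\tau B(x')\,\partial_\Lambda D(0,0;0,0)$, which is nonzero by \eqref{eq:exp}. This is a contradiction.

Thus $1$ is a simple multiplier and all others lie in the open unit disc. The wave is orbitally exponentially stable by the Andronov--Witt theorem.

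\emph{Step VI: instability when $n_0=\gcd(n,w)>1$.} Here $n_0$ is odd and at least $3$. Choose $\omega H=\pi-\pi/n_0$. Then $\omega nH\in2\pi\Z$ and $\cos\omega H\le-1/2$. Also $\vartheta:=\omega\delta$ belongs to $(2\pi/N)\Z$, and for this choice $\chi=0$. With $P^\pm=\sum_jP_{j,\pm1}$, equation \eqref{eq:D} gives
\[
D(\omega,0;0,0)-1=P^+(1-e^{-\ii\omega H})+P^-(1-e^{\ii\omega H})+O(\varepsilon^2).
\]
Since $2\gamma_1>\gamma_2$, Lemma~\ref{le:P} shows that $\varepsilon^2=o(P^+)$. Therefore $\Lambda_0=(D(\omega,0;0,0)-1)/\bar m$ is nonzero, tends to zero, and satisfies $\operatorname{Re}\Lambda_0\ge(3/4-o(1))|\Lambda_0|$.

By \eqref{eq:exp} and Rouch\'e's theorem, the equation $D(\omega,0;\Lambda,0)=1$ has a root with $|\Lambda-\Lambda_0|<|\Lambda_0|/2$. This root has positive real part, so \eqref{eq:floq} yields a multiplier outside the unit disc. \qed

\subsection{Biological insight}

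The coprimality condition has a direct interpretation. In the $n$th mode, $n$ switching events circulate in each loop at once. In a synchronous state they drift relative to one another, which is the instability of Step VI. On a ring, diffusion ties each event to its counterparts in the neighboring cells, and one turn around the ring leads to the event $2w$ places further on. If $\gcd(n,w)=1$, all $n$ events are linked in this way and none can drift on its own.

By Corollary~\ref{co}(a), each stable fast wave coexists with a stable synchronous oscillation of period close to $2\tau$. The same tissue can therefore keep different times according to its initial state. Both orbits are hyperbolic, so they persist under sufficiently small differences between the cells.

\begin{remark}
The synchronization condition in \cite[Theorem 2]{WHHD} fails for oscillatory cells when the coupling is weak. Corollary~\ref{co}(a) shows that this condition is not necessary for local stability of synchrony. Parts (b) and (c) show that local stability of synchrony does not imply global synchronization.
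\end{remark}

\section{Conclusions}

For long negative cyclic feedback loops under diffusive coupling, the period of a simple oscillation is close to twice the total lifetime of the species divided by an odd integer. For oscillatory Hill functions, every odd integer is realized by a stable oscillation on a suitable network once the loop is long enough. In this regime the degradation rates determine the possible collective periods, while the network and its initial state select among them.

The constants in Theorem~\ref{th:q} are explicit, but the loop length required in Theorem~\ref{th:w} is not. We have not determined the shortest loop that supports a stable third harmonic, or whether one can occur on a tree.

\begin{thebibliography}{99}

\bibitem{Rapp} P. Rapp, ``Analysis of biochemical phase shift oscillators by a harmonic balancing technique,'' \emph{J. Math. Biol.}, vol. 3, 1976.

\bibitem{HH} Y. Hori and S. Hara, ``Biochemical oscillations in delayed negative cyclic feedback: harmonic balance analysis with applications,'' arXiv:1207.0261.

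\bibitem{WHHD} Y. Wang, Y. Hori, S. Hara, and F. J. Doyle III, ``Collective oscillation period of inter-coupled biological negative cyclic feedback oscillators,'' arXiv:1402.5572.

\bibitem{SAS} L. Scardovi, M. Arcak, and E. D. Sontag, ``Synchronization of interconnected systems with applications to biochemical networks: an input-output approach,'' arXiv:0903.1882.

\bibitem{HSSG} A. Hamadeh, G.-B. Stan, R. Sepulchre, and J. Gon\c{c}alves, ``Global state synchronization in networks of cyclic feedback systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.

\bibitem{Li} Y. Li, ``Spontaneous synchronization in cellular circadian clocks,'' arXiv:2611.31985.

\bibitem{LL} D. Lipshutz and R. J. Lipshutz, ``Stability of synchronous slowly oscillating periodic solutions for systems of delay differential equations with coupled nonlinearity,'' arXiv:1810.13398.

\bibitem{MPS} J. Mallet-Paret and H. L. Smith, ``The Poincar\'e--Bendixson theorem for monotone cyclic feedback systems,'' \emph{J. Dynam. Differential Equations}, vol. 2, 1990.

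\bibitem{Erm} G. B. Ermentrout, ``The behavior of rings of coupled oscillators,'' \emph{J. Math. Biol.}, vol. 23, 1985.

\bibitem{Kli} V. Klinshov, D. Shchapin, S. Yanchuk, M. Wolfrum, O. D'Huys, and V. Nekorkin, ``Embedding the dynamics of a single delay system into a feed-forward ring,'' arXiv:1709.06420.

\bibitem{ZF} G. Zames and P. L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol. 6, 1968.

\bibitem{GO} E. Goles and J. Olivos, ``Periodic behaviour of generalized threshold functions,'' \emph{Discrete Math.}, vol. 30, 1980.

\bibitem{MPN} J. Mallet-Paret and R. D. Nussbaum, ``Global continuation and asymptotic behaviour for periodic solutions of a differential-delay equation,'' \emph{Ann. Mat. Pura Appl.}, vol. 145, 1986.

\bibitem{FM} P. C. Fife and J. B. McLeod, ``The approach of solutions of nonlinear diffusion equations to travelling front solutions,'' \emph{Arch. Rational Mech. Anal.}, vol. 65, 1977.

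\bibitem{Num} E. Nummelin, ``A splitting technique for Harris recurrent Markov chains,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 43, 1978.

\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, ``Wave-like solutions of general one-dimensional spatially coupled systems,'' arXiv:1208.5273.

\end{thebibliography}

\end{document}
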